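# The computational price of quantization in learning from binary measurements alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tachella and Jacques showed that a $k$-dimensional set of signals in $\mathbb R^n$ is determined by its binary codes under $G$ Gaussian operators with $m$ rows, with error $(k+n/G)/m$ up to logarithms. We ask how much of this accuracy is available in limited time. We give an algorithm that reads $N$ codewords, runs in time $O(mnN^{2D})$, and learns any such set with error $(\sqrt{nk/D}+k+n/G)/m$ up to logarithms. We also prove a matching lower bound of order $\sqrt{nk/D}/m$ for low-degree estimators. With enough operators, the two bounds point to a polynomial-time error of $\sqrt{nk}/m$, the geometric mean of the supervised error and the error without learning. This gap does not close as $m$ grows. It persists for $m\gg n$, where every operator is injective and the unquantized problem is trivial. It disappears if the operators share half of their rows.

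## 1 Introduction

Many sensors record only the signs of their measurements, and clean training signals are often unavailable. Tachella and Jacques (2023) formalized learning in this situation. An unknown set $\mathcal X\subset\mathbb S^{n-1}$ is observed through operators $A_1,\dots,A_G\in\mathbb R^{m\times n}$, and the learner receives the *codebooks*

$$\mathcal Y_g=\operatorname{sign}(A_g\mathcal X),\qquad g=1,\dots,G.$$

The learner is not told which words of different codebooks come from the same signal. Their Theorem 7 shows that this costs little information. For Gaussian operators and a $k$-dimensional set, every vector consistent with all the codebooks lies within $(k+n/G)/m$ of $\mathcal X$, up to a logarithm. For $G\ge n/k$ this is the supervised rate $k/m$, whereas reconstruction without a signal model has error of order $n/m$.

The theorem does not say how to find a consistent vector, and a direct search runs over all $G$-tuples of codewords. The practical method of that paper, SSBM, comes without an error guarantee. We therefore ask: *how accurately can one learn from binary measurements in time polynomial in the number $N$ of codewords?*

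One might expect the computational difficulty to come from the nullspaces of the operators, and to vanish once $m$ is large. Our results indicate that quantization alone sustains it. The contributions are as follows.

- We prove that estimators of order $D$, a class containing all polynomials of degree about $D\log N$ up to a logarithmic factor, have error at least of order $\sqrt{nk/D}/m$. The number $m$ may be arbitrarily larger than $n$.
- We give an algorithm with the same trade-off in time $O(mnN^{2D})$. It assumes only a bound on the covering numbers of $\mathcal X$.
- We show that the statistical rate is reached in quadratic time if the operators have half of their rows in common.

| Setting | Training time | Error, up to logarithms | Reference |
|---|---|---|---|
| No learning | none | $n/m$ | Tachella and Jacques |
| Unrestricted identification | no efficient method given | $\lesssim(k+n/G)/m$ | Tachella and Jacques |
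| Estimators of order $D$ | any | $\gtrsim\sqrt{nk/D}/m$ | Section 3.1 |
| Independent operators | $mnN^{2D}$ | $\lesssim(\sqrt{nk/D}+k+n/G)/m$ | Section 3.2 |
| Shared rows | $mnN^2$ | $\lesssim(k+n/G)/m$ | Section 3.3 |

*Table 1: Summary of the bounds.*

### Related Work

**Unsupervised learning in inverse problems.** Tachella, Chen and Davies (2023) give identification conditions for linear measurements, and Tachella and Davies (2026) survey the area. Andoni et al. (2017) recover finite sets from unordered exact projections by lattice reduction. We know of no earlier running-time guarantee or computational lower bound for learning general low-dimensional sets from binary codebooks.

**One-bit sensing.** Our update is the back-projection step of binary iterative hard thresholding (Jacques et al., 2013). Its error shrinks as the iterate approaches the signal, a fact that underlies the analysis of Matsumoto and Mazumdar (2022). Those works project on a known model, which is unavailable here.

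**Matching and low-degree bounds.** Unpaired codebooks are an instance of the broken sample problem (Jiao et al., 2025). For features with additive Gaussian noise, a square-root matching threshold was found by Collier and Dalalyan (2016). Even et al. (2025) proved a low-degree barrier for many views using the cumulant method of Schramm and Wein (2022). That method relies on independent noise, and our data are noiseless. We instead build a dual certificate, as Sohn and Wein (2025) do in other models, and obtain it by inverting a generating function. Measuring degree by the number of observations in each term follows Hopkins (2018) and Kunisky (2024). Our use of hypercontractivity on the sphere follows Klartag and Regev (2011).

## 2 Preliminaries

Throughout, $n\ge2$, and $c,C$ are positive universal constants. The operators have i.i.d. standard Gaussian entries, except in Section 3.3. We write

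$$N=\sum_g|\mathcal Y_g|,\qquad L=k\log(mnG).$$

For $k\ge1$, a set is *$k$-dimensional* if it can be covered by at most $\epsilon^{-k}$ balls of radius $\epsilon$ for every $\epsilon\le1/2$. This is the covering hypothesis of Tachella and Jacques, with their set-dependent constant absorbed into $k$.

The lower bound uses a small random cluster, drawn independently of the operators.

**Definition 2.1 (Random cluster).** The $(M,\tau)$-cluster consists of the points

$$x_j=\big(\tau\xi_j,\sqrt{1-\tau^2}\big),\qquad j=1,\dots,M,$$

where the $\xi_j$ are independent and uniform on $\mathbb S^{n-2}$. Its *table* lists, for each $g$, the $M$ words $\operatorname{sign}(A_gx_j)$ in an independent uniformly random order.

The cluster lies in a ball of radius $\tau$, so it is $k$-dimensional whenever $M\le\tau^{-k}$. The table contains the complete codebooks. An estimator receives the table and the test word $y=\operatorname{sign}(A_1x_1)$, and must reconstruct $x_1$.

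**Definition 2.2 (Order).** An estimator has *order $D$* if it is a sum of $\mathbb R^n$-valued terms, each depending on at most $D$ words of the table or on at most

$$\Delta=\lfloor D\log M/\log(mnG)\rfloor$$

of its bits. The terms may depend arbitrarily on $y$ and on the operators.

This class contains all polynomials of degree $\Delta$ in the training data. The low-degree heuristic associates that degree with running time $M^D$, up to logarithmic factors in the exponent.

## 3 Model Identification in Limited Time

### 3.1 A Lower Bound on the Reconstruction Error

**Theorem 1.** *Let $0<\tau\le1/2$, $D\ge1$ and $M\ge(mnG)^C$, and suppose that*

$$D\,(m\tau+\log M)^2\le c\,n\log M.\tag{1}$$

*With probability at least $1-1/M$ over the operators, every estimator $f$ of order $D$ satisfies $\mathbb E\|f-x_1\|^2\ge\tau^2/2$ on the $(M,\tau)$-cluster.*

The proof is in Appendix B. The centre of the cluster already has error $\tau$, so these estimators gain almost nothing from the data.

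Only about $m\tau$ bits of a word say anything about the position of a signal within the cluster. However large $m$ is, there is thus a scale at which each operator behaves like a very incomplete one. Quantization also enters the proof in a second way. Functions of different codewords jump across different hyperplanes, so they cannot nearly cancel.

**Corollary 2.** *In each case below there is a $k$-dimensional random cluster on which, with probability at least $1-1/M$, every estimator of order $D$ has root mean squared error at least:*

1. *$c\min\{1,\sqrt{nk/D}/m\}$, if $k\ge C\log(mnG)$ and $D\le cn/k$;*
2. *$c\sqrt{nL/D}/m$, if $k\ge C$, $m\ge\max\{n^2,G\}$ and $D\le cn/L$.*

*Proof.* Let $c'$ be a small constant. In the first case take $M=\lfloor2^k\rfloor$ and $\tau=\min\{1/2,c'\sqrt{nk/D}/m\}$. In the second take $M=\lfloor m^{k/2}\rfloor$, so that $\log M\asymp L$, and $\tau=c'\sqrt{nL/D}/m\le m^{-1/2}$. In both cases $M\le\tau^{-k}$ and Theorem 1 applies. ∎

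**Remark.** These bounds are unconditional for the class in Definition 2.2. They are evidence for a running-time barrier, not a proof of one, since the low-degree heuristic has exceptions (Jia and Vijayaraghavan, 2026). The algorithm below is not itself a low-order estimator, so the two results match in the sense of that heuristic.

### 3.2 A Sufficient Condition for Efficient Learning

**Theorem 3.** *Let $\mathcal X\subset\mathbb S^{n-1}$ be $k$-dimensional, let $1\le D\le G$, and set*

$$\delta=\frac Cm\left(\sqrt{\frac{nL}D}+L+\frac nG\right).$$

*The algorithm of Section 4 uses $O(mnN^{2D})$ arithmetic operations and returns a finite set $\mathcal Z$ and a function $f$. With probability at least $1-e^{-L}$, the Hausdorff distance between $\mathcal Z$ and $\mathcal X$ is at most $\delta$, and*

$$\|f(\operatorname{sign}(A_gx),A_g)-x\|\le\delta\qquad\text{for all }x\in\mathcal X\text{ and all }g.$$

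The proof is in Appendix C. Suppose that $G\ge n/k$ and $L\le n$. Then $D=1$ gives error $O(\sqrt{nL}/m)$ in quadratic time, while $D=\lceil n/L\rceil$ gives $O(L/m)$. The clusters of Corollary 2 can therefore be learned at the supervised rate when time is unrestricted.

Between these endpoints, Theorem 3 matches the first case of Corollary 2 up to a factor $\sqrt{\log(mnG)}$. It matches the second case up to a constant.

### 3.3 Operators with Shared Rows

The difficulty lies in matching words across codebooks, and a change of design removes it.

**Proposition 4.** *Suppose that the operators share their first $\lceil m/2\rceil$ rows, with all distinct rows independent and standard Gaussian. Then the conclusions of Theorem 3 hold with $\delta=C(L+n/G)/m$, using $O(mnN^2)$ operations.*

The proof is at the end of Appendix C.

## 4 Learning Algorithm

For a block $B$ of $\ell$ rows, a unit vector $v$ called the *anchor*, and $y\in\{\pm1\}^\ell$, define

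$$h(y)=\frac{\sqrt{\pi/2}}{\ell}B^\top\big(y-\operatorname{sign}(Bv)\big),\qquad \vartheta(y)=\frac\pi\ell\,\#\{i:y_i\ne\operatorname{sign}(Bv)_i\}.$$

If $y$ is the code of $x$, these estimate $x-v$ and the angle between $x$ and $v$.

Let $\ell_0=\lceil C_0(\sqrt{nL/D}+L+n/G)\rceil$ for a large constant $C_0$. If $3\ell_0>m$, return any unit vector. Otherwise let $T$ be the largest integer with $3\cdot2^T\ell_0\le m$. In each operator, reserve disjoint blocks of $2^t\ell_0$ rows for $t=0,\dots,T$, and a last block of $2^T\ell_0$ rows. Write $\mathcal Y_{g,t}$ for the restriction of $\mathcal Y_g$ to block $t$, and put $r_t=2^{1-t}$.

1. **Refinement.** For each *seed* $(y_1,\dots,y_D)\in\mathcal Y_1\times\dots\times\mathcal Y_D$, start from a fixed unit vector $v$. For $t=0,\dots,T-1$, let $h_g,\vartheta_g$ refer to block $t$ of $A_g$ and the current $v$, and do the following.
   - For $g\le D$, let $y_{g,t}$ be the restriction of $y_g$. Set $z=\frac1D\sum_{g\le D}h_g(y_{g,t})$.
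   - For $g>D$, let $y_{g,t}$ maximize $\langle z,h_g(y)\rangle+\cos\vartheta_g(y)$ over $y\in\mathcal Y_{g,t}$, breaking ties lexicographically.
   - Replace $v$ by the normalization of $v+\frac1G\sum_gh_g(y_{g,t})$. Drop the seed if this vector is zero.
2. **Validation.** Keep a final vector $v$ if, for every $g\le D$, some $y\in\mathcal Y_{g,T}$ has $\vartheta_g(y)\le2r_T$.
3. **Thinning.** Let $\mathcal Z$ be a maximal subset of the kept vectors with pairwise distances above $8r_T$.
4. **Reconstruction.** Let $f(y,A_g)$ be a point of $\mathcal Z$ whose code is closest to $y$ in Hamming distance on the last block of $A_g$.

Steps 1 and 2 cost $O(mnN)$ per seed, and greedy thinning costs $O(nN^{2D})$.

## 5 Conclusions and Future Work

Independent binary codebooks contain enough information to match supervised reconstruction. Low-degree estimators nevertheless lose a factor of about $\sqrt{n/k}$, even with injective operators. A quadratic-time algorithm loses no more than this, and raising the exponent of its running time by a factor $D$ recovers a factor $\sqrt D$.

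We leave open a reduction from a standard hardness assumption, the regime where $G$ is comparable to $M$, and the case of operators generated by a group action.

## A Technical Lemmas

Let $\sigma$ be the uniform probability measure on $\mathbb S^{d-1}$. We use the following consequence of the Bakry–Émery theorem. On a compact connected manifold with Ricci curvature at least $\varrho>0$, a Laplace eigenfunction with eigenvalue $\lambda$ satisfies

$$\|F\|_p\le(p-1)^{\lambda/(2\varrho)}\|F\|_2,\qquad p\ge2.\tag{2}$$

On $\mathbb S^{d-1}$ we have $\varrho=d-2$, and harmonics of degree $i$ have $\lambda=i(i+d-2)$. On $SO(d)$ with the Hilbert–Schmidt metric we have $\varrho=(d-2)/4$ (Meckes, 2019). The matrix coefficients of its action on these harmonics have $\lambda=i(i+d-2)/2$.

**Lemma 5.** *For each $p\ge2$ there are $c_p,C_p>0$ with the following property. Let $S_1,\dots,S_j\subset\mathbb S^{d-1}$ have measure at least $e^{-H}$, where $H\ge1$ and $jH\le c_pd$. For independent uniform rotations $R_i$,*

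$$\left\|\frac{\sigma(R_1S_1\cap\dots\cap R_jS_j)}{\sigma(S_1)\cdots\sigma(S_j)}\right\|_p\le\left(4e^{C_pjH^2/d}\right)^j.$$

*Proof.* Let $0\le f\le e^a$ and $0\le f'\le e^b$ have integrals at most $1$, with $1\le a,b\le c_pd$. We first show that

$$\|\langle f,f'\circ R\rangle\|_p\le3e^{C_pab/d}.\tag{3}$$

Let $f_i$ be the harmonic component of degree $i\ge1$. Hölder's inequality gives $\|f_i\|_2^2=\langle f,f_i\rangle\le e^{a/q}\|f_i\|_q$. Taking $q=2+a/i$ in (2) yields

$$\|f_i\|_2\le\big(e^4(1+a/i)\big)^{i/2}.$$

By Schur orthogonality, the functions $F_i(R)=\langle f_i,f_i'\circ R\rangle$ are orthogonal, and $\|F_i\|_2^2=\|f_i\|_2^2\|f_i'\|_2^2/d_i$. Here $d_i$, the dimension of the space of harmonics, increases with $i$ and is at least $(d/2i)^i$. For $i\le d-2$, (2) gives $\|F_i\|_p\le(p-1)^{2i}\|F_i\|_2$. Hence, with $K=2e^8(p-1)^4$,

$$\|F_i\|_p\le\big(K(i+a+b+ab/i)/d\big)^{i/2}.$$

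For $i\le i_0=\lfloor d/(8K)\rfloor$ and small $c_p$, this is at most

$$\big(1/4+Kab/(di)\big)^{i/2}\le2^{-i}e^{2Kab/d}.$$

The tail $\sum_{i>i_0}F_i$ is bounded by $e^{(a+b)/2}$ and has $L^2$ norm at most $e^{(a+b)/2}2^{-i_0/2}$. Its $L^p$ norm is therefore at most $e^{(a+b)/2}2^{-i_0/p}\le1$. The term of degree zero is at most $1$, which proves (3).

Now let $\Lambda_i$ be the ratio in the lemma for the first $i$ sets. Condition on $R_1,\dots,R_{i-1}$ and apply (3) with $a=jH$, $b=H$ and

$$f=\frac1{\max(1,\Lambda_{i-1})}\prod_{l<i}\frac{1_{R_lS_l}}{\sigma(S_l)},\qquad f'=\frac{1_{S_i}}{\sigma(S_i)}.$$

Each step multiplies $\|\max(1,\Lambda_i)\|_p$ by at most $4e^{C_pjH^2/d}$. ∎

The next two lemmas concern the algorithm, for which we may assume that $m$ exceeds any fixed constant. Let $\rho=(mn)^{-3}$, and fix a $\rho$-net $Q\subset\mathcal X$ with $|Q|\le(2/\rho)^k\le e^{4L}$.

A *pattern* $\omega$ consists of a base point $q\in Q$, a set of at most $j_0=5L/\log(mn)$ row indices, and a sign for each of those rows. Its word $y^\omega$ takes these signs on these rows and equals the code of $q$ elsewhere. There are at most $|Q|(2m+1)^{j_0}\le e^{14L}$ patterns.

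**Lemma 6.** *With probability at least $1-e^{-5L}$, for all $g$ and all $x\in\mathcal X$, the word $\operatorname{sign}(A_gx)$ is the word of a pattern based within $\rho$ of $x$.*

*Proof.* A row $a$ can separate $q$ from a point within distance $\rho$ only if $|a^\top q|\le\rho\|a\|$. This has probability at most $\sqrt n\rho$ (Tachella and Jacques, 2023, Corollary 12). It holds for more than $j_0$ rows of $A_g$ with probability at most $(m\sqrt n\rho)^{j_0}\le e^{-10L}$. Take a union bound over $q$ and $g$. ∎

**Lemma 7.** *Fix $0<\varepsilon\le1/10$, an anchor $v$ and $0<r\le2$. Let $B$ be Gaussian with $C_\varepsilon L/r\le\ell\le m$ rows. For a pattern based at $q$, let $E_q$ be a two-dimensional subspace containing $q$ and $v$, and let $R=\max(r,\|q-v\|)$. Write*

$$h(y^\omega)=q-v+e_\omega+\zeta_\omega,\qquad e_\omega\in E_q,\quad\zeta_\omega\perp E_q.$$

*With probability at least $1-e^{-30L}$, all patterns satisfy*

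$$|\vartheta(y^\omega)-\angle(q,v)|\le\varepsilon R,\qquad\|e_\omega\|\le\varepsilon R.\tag{4}$$

*Given the projections of the rows on $E_q$, the vector $\zeta_\omega$ is centred Gaussian. Its covariance is at most $(6R/\ell)I$ when (4) holds for $\omega$.*

*Proof.* A row separates $q$ from $v$ with probability $\angle(q,v)/\pi\le R/2$, independently of the length of its projection on $E_q$. For a unit $u\in E_q$, consider

$$(\operatorname{sign}a^\top q-\operatorname{sign}a^\top v)\,a^\top u.$$

This variable has mean $\sqrt{2/\pi}\langle q-v,u\rangle$ and $i$th absolute moment at most $RC^ii!$. For the unmodified code of $q$, Bernstein's inequality thus bounds both errors in (4) by $C(\sqrt{RL/\ell}+L/\ell)$, except with probability $e^{-50L}$.

The at most $5L$ modified rows add $CL/\ell$, with the same failure probability. A union bound over patterns gives (4).

Finally, $y^\omega$ and $\operatorname{sign}(Bv)$ depend only on the projections on $E_q$. Conditionally on these, $\zeta_\omega$ has variance $2\vartheta(y^\omega)/\ell$ in each direction of $E_q^\perp$. ∎

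## B Lower Bound Proof

### B.1 A bound for shuffled tables

Let $\mu$ be a probability measure, and let $w_1,\dots,w_G$ be maps into $\{\pm1\}^m$ with laws $\mu_g$. Fix $1\le D\le\Delta$. A function of $(w_g)_{g\in I}$ is *admissible* if $|I|\le D$, or if it is a polynomial of degree at most $\Delta$ in the bits. We use two hypotheses, with $\kappa\ge1\ge\eta>0$.

**(H1)** For $s\notin I$, every $y$ in the support of $\mu_s$, and every admissible $P$,

$$\mathbb E_\mu\big[\,|P((w_g)_{g\in I})|\ \big|\ w_s=y\big]\le\kappa^{|I|}\|P\|_{L^2(\otimes_{g\in I}\mu_g)}.$$

**(H2)** For all centred $t_g\in L^2(\mu_g)$,

$$\Big\|\sum_gt_g(w_g)\Big\|_{L^2(\mu)}^2\ge\eta\sum_g\|t_g\|^2.$$

**Proposition 8.** *Assume (H1), (H2) and*

$$\theta:=\frac{64\Delta^3G^4\kappa^4}{\eta^3(M-1)}\le\frac12.$$

*Let $\xi_1\sim\nu=\mu(\cdot\mid w_1=y)$ and $\xi_2,\dots,\xi_M\sim\mu$ be independent, and form the shuffled table of the words $w_g(\xi_j)$. Let $F$ be a sum of real terms, each depending on at most $D$ words or at most $\Delta$ bits. If $|\varphi|\le1$ and $\nu(\varphi)=0$, then*

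$$\big(\mathbb E[F\varphi(\xi_1)]\big)^2\le2\theta\,\mathbb EF^2.$$

*Proof.* We construct a variable $U(\xi_2,\dots,\xi_M)$ of small norm that has the same correlation as $\varphi(\xi_1)$ with every such $F$.

**Tensor spaces.** Let $\mathcal V$ be the orthogonal sum of the centred subspaces of the $L^2(\mu_g)$. Define $J:\mathcal V\to L^2(\mu)$ by $Jt=\sum_gt_g(w_g)$, and let $\Gamma=J^*J\succeq\eta I$. The components of $J^*f$ are the centred conditional expectations of $f$ given the $w_g$.

A tensor in $\mathcal V^{\otimes p}$ has components indexed by $(g_1,\dots,g_p)$. Each component is a function of $p$ words, centred in every argument. Put $W_p=\mathcal V^{\otimes p}$ for $p\le D$. For $p>D$, let $W_p$ consist of the tensors whose components are polynomials of degree at most $\Delta$.

For $p>\Delta$ we have $W_p=0$, since each monomial then misses a word. Fixing some arguments does not increase degree, so $W_p\subset W_i\otimes W_{p-i}$.

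We write power series on $\mathcal V$ as $\sum_p\Phi_p(t^{\otimes p})$ with $\Phi_p$ linear, and multiply them by tensoring coefficients. The *norm* of $\Phi_p$ means its operator norm on $W_p$. By the inclusion above, these norms are submultiplicative.

**Coefficient bounds.** Let

$$\Pi_t=\prod_g(1+t_g(w_g)),\qquad\Pi_t'=\prod_{g\ge2}(1+t_g(w_g)),\qquad K_0=G\kappa.$$

The degree-$p$ coefficient of $\Pi_t$ sums the components with $g_1<\dots<g_p$, evaluated at the corresponding words.

By (H1), the conditional expectation of one component $P$ given $w_s$ has $L^2$ norm at most $\kappa^p\|P\|$. When $s$ is one of its indices, this follows by applying (H1) with that argument fixed. Cauchy–Schwarz over the components now shows that the degree-$p$ coefficients of

$$J^*\Pi_t,\qquad\mu(\Pi_t),\qquad\nu(\Pi_t'),\qquad\nu(\varphi\Pi_t')$$

have norm at most $K_0^p$. Their constant terms are $0,1,1,0$. Expanding a geometric series bounds the coefficients of $1/\mu(\Pi_t)$ by $(2K_0)^p$.

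Consider the series

$$\Psi(t)=\Gamma^{-1}J^*\Pi_t/\mu(\Pi_t).$$

It has no constant term, and its linear coefficient is the identity. For $p\ge2$, its coefficients have norm at most $\eta^{-1}(2K_0)^p\le K^{p-1}$, where $K=4K_0^2/\eta$.

Let $\Psi_{i,p}$ be the degree-$p$ coefficient of $\Psi(t)^{\otimes i}\nu(\Pi_t')$. It is zero for $p<i$ and the identity for $p=i$. For $i<p\le\Delta$, its norm is at most $\binom piK^{p-i}\le(\Delta K)^{p-i}$.

**The certificate.** Let $\beta_p$ be the degree-$p$ coefficient of $\nu(\varphi\Pi_t')$. For $p=1,\dots,\Delta$, define $\psi_p\in W_p$ recursively by

$$\langle\psi_p,P\rangle=\beta_p(P)-\sum_{i<p}\langle\psi_i,\Psi_{i,p}P\rangle,\qquad P\in W_p.$$

Induction gives $\|\psi_p\|\le(2\Delta K)^p$. By construction, for every $p$, the degree-$p$ coefficient of

$$\mathcal R(t)=\sum_{i=1}^\Delta\langle\psi_i,\Psi(t)^{\otimes i}\rangle\,\nu(\Pi_t')-\nu(\varphi\Pi_t')$$

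vanishes on $W_p$.

The kernel $u_i=(J\Gamma^{-1})^{\otimes i}\psi_i\in L^2(\mu^{\otimes i})$ is centred in each argument, and $\|u_i\|\le\eta^{-i/2}\|\psi_i\|$. Let $U_i$ be its average over the ordered $i$-tuples of distinct indices in $\{2,\dots,M\}$, and let $U=\sum_iU_i$. Terms with different index sets are orthogonal, so

$$\mathbb EU^2\le\sum_{i=1}^\Delta\binom{M-1}i^{-1}\|u_i\|^2\le\sum_{i\ge1}\theta^i\le2\theta.$$

By independence,

$$\mathbb E\Big[(U-\varphi(\xi_1))\prod_{j=1}^M\Pi_t(\xi_j)\Big]=\mu(\Pi_t)^{M-1}(1+t_1(y))\,\mathcal R(t).\tag{5}$$

The degree-$p$ coefficient on the right vanishes on $W_p$. On the left, $\prod_j\Pi_t(\xi_j)$ has degree-$p$ coefficient $P\mapsto F_P/p!$, where $F_P$ sums $P$ over all ordered $p$-tuples of distinct table entries.

The coefficients of the two sides of (5) agree on symmetric tensors. Symmetrization preserves both $W_p$ and $F_P$. Hence

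$$\mathbb E[UF_P]=\mathbb E[\varphi(\xi_1)F_P]\qquad\text{for all }p\ge0\text{ and }P\in W_p.$$

Finally, expand each term of $F$ into functions centred in every argument with respect to the $\mu_g$. This does not enlarge the set of words or bits on which the term depends. The average $\bar F$ of $F$ over the shuffles is therefore a sum of such $F_P$. Thus $\mathbb E[F\varphi(\xi_1)]=\mathbb E[\bar FU]$. The claim follows from Cauchy–Schwarz and $\mathbb E\bar F^2\le\mathbb EF^2$. ∎

### B.2 Verifying the hypotheses

Put $d=n-1$. For a row $(u,a_n)\in\mathbb R^d\times\mathbb R$, let $b=a_n\sqrt{1-\tau^2}/\tau$. The corresponding bit of a cluster point is $\operatorname{sign}(b+u^\top\xi)$. Let $w_g(\xi)$ be the word produced by $A_g$. Its level sets of positive measure are the *cells* of operator $g$. Set

$$H=6m\tau+40\log M,\qquad D'=100D.$$

By choosing the constants in Theorem 1, we may assume that $mnG\le M^{1/1000}$ and that $n$ and $M$ exceed any fixed constant. By (1), we may also assume that $D'H/d$ and $D'H^2/(d\log M)$ are below any fixed positive constant. In particular $D\le\Delta\le n$.

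**Lemma 9.** *With probability at least $1-1/M$, there is a set $\Omega$ with $\sigma(\Omega)\ge1-4M^{-2}$ such that $\mu=\sigma(\cdot\mid\Omega)$ satisfies (H1) and (H2) with $\kappa=M^{1/10}$ and $\eta=M^{-1/20}$. Moreover, each $\mu(\cdot\mid w_1=y)$ has density at most $2e^H$ with respect to $\sigma$.*

*Proof.* **Small cells.** Call a cell *small* if its measure is below $e^{-H}$. Given the offsets $b_i$ of one operator, define

$$q(y)=\prod_i\Phi(y_ib_i),$$

where $\Phi$ is the normal distribution function. For fixed $\xi$, this is the law of $w_g(\xi)$ over the vectors $u_i$.

The cells of measure below $e^{-H/2}q(y)$ have total measure at most $e^{-H/2}$. Every other small cell has $q(y)<e^{-H/2}$. Markov's inequality for $q^{-1/2}$ gives

$$\mathbb P\big[q(w_g(\xi))<e^{-H/2}\big]\le e^{-H/4}\big(1+\mathbb Ee^{-b^2/4}\big)^m\le e^{-H/4+\sqrt2m\tau}\le M^{-10}.$$

**Regular points.** Let $r=M^{-1/100}$. Call $\xi$ *regular* if the following hold among all $mG$ rows.

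- Every row has $\|u\|\le2\sqrt n$.
- At most $2000$ rows are *near*, meaning $|b+u^\top\xi|\le r$.
- Any $2000$ or fewer vectors $u$, projected on $\xi^\perp$, form a matrix with singular values in $[\sqrt n/2,2\sqrt n]$.

For fixed $\xi$, the variables $b+u^\top\xi$ are independent with density at most $1/2$. Together with the standard Gaussian singular value bounds, this shows that $\xi$ is irregular with probability at most

$$(mGr)^{2000}+C(mG)^{2000}e^{-c'n}\le M^{-10}.$$

Let $\mathcal E_0$ be the union of the irregular points and all small cells. Then $\mathbb E\sigma(\mathcal E_0)\le(2G+1)M^{-10}$.

**Good cells.** For a cell $S$ of operator $s$ and a set $I\not\ni s$, define

$$\chi_I(S)=\sum_{(S_g)_{g\in I}}\frac{\sigma(\bigcap_{g\in I}S_g\mid S)^2}{\prod_{g\in I}\sigma(S_g)},$$

where $S_g$ runs over the cells of operator $g$ that are not small. Call $S$ *good* if

$$\sigma(\mathcal E_0\mid S)\le M^{-2}\qquad\text{and}\qquad\chi_I(S)\le M^{|I|/20}\quad\text{whenever }1\le|I|\le D'.$$

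A good cell is not small.

Rotating the $G$ partitions independently leaves their joint law unchanged. If $S$ is not small, $\chi_I(S)$ is a weighted sum of squares of the ratios in Lemma 5, with total weight at most $1$. Jensen's inequality and that lemma with $p=400$ give, over the rotations,

$$\mathbb E\chi_I(S)^{200}\le M^{|I|}.$$

The condition on $\chi_I(S)$ therefore fails with probability at most $M^{-9|I|}$. Let $\mathcal E_1$ be the union of the cells that are not good. Then

$$\mathbb E\sigma(\mathcal E_1)\le GM^2\,\mathbb E\sigma(\mathcal E_0)+G\sum_{j\ge1}G^jM^{-9j}\le M^{-7}.$$

With probability at least $1-1/M$ we have $\sigma(\mathcal E_1)\le M^{-6}$. Fix such operators from now on. For a good cell $S$, Cauchy–Schwarz with $|I|=1$ gives

$$\sigma(\mathcal E_1\mid S)\le M^{-2}+G\sqrt{M^{1/20}M^{-6}}\le2M^{-2}.$$

Let $\sigma_g^+$ be the law of $w_g$ under $\sigma$, restricted to good cells without renormalization. Write $\|\cdot\|_+$ for the $L^2$ norm under products of these measures. Functions of good words are extended by zero. For good $S$ and $|I|\le D'$, Cauchy–Schwarz also gives

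$$\mathbb E_\sigma\big[\,|P((w_g)_{g\in I})|\ \big|\ S\big]\le M^{|I|/40}\|P\|_+.\tag{6}$$

**The set $\Omega$.** Orthonormalize the monomials in $L^2(\sigma_g^+)$ in order of degree. The resulting basis $(e_{g,i})$ has at most $m^j$ elements of degree $j$. Hence

$$\gamma_g=\sum_i(2m)^{-\deg e_{g,i}}e_{g,i}^2$$

has integral at most $2$. Call a good cell *heavy* if $\gamma_g>M^{1/10}$ on it. Let $\Omega$ consist of the points whose $G$ cells are all good, with at most $D'$ of them heavy.

By (6), given a good cell, the probability that $D'$ other operators have heavy cells is at most $(\sqrt2GM^{-1/40})^{D'}\le M^{-2}$. Thus

$$\sigma(\Omega^c\mid S)\le3M^{-2}\qquad\text{for every good }S.\tag{7}$$

This gives the claimed measure and density bounds. It also gives $\sigma_g^+/2\le\mu_g\le2\sigma_g^+$.

**Hypothesis (H1).** Passing from $\sigma$ and $\|\cdot\|_+$ to $\mu$ and its marginals costs a factor of at most $2^{1+|I|/2}$. So (6) settles the case $|I|\le D'$.

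Let $|I|>D'$, and let $P$ have degree at most $\Delta$. Expanding $P$ in the product basis gives

$$|P|\le\|P\|_+(2m)^{\Delta/2}\prod_{g\in I}\sqrt{\gamma_g},\qquad\text{with }(2m)^\Delta\le M^D\le M^{|I|/100}.$$

On $\Omega$,

$$\prod_{g\in I}\sqrt{\gamma_g}\le M^{|I|/20}\sum_{I'\subset I,\ |I'|\le D'}\ \prod_{g\in I'}\sqrt{\gamma_g}.$$

Applying (6) to each summand yields

$$\mathbb E_\sigma\big[|P|1_\Omega\mid S\big]\le(2\sqrt2M^{0.08})^{|I|}\|P\|_+.$$

This proves (H1).

**Hypothesis (H2).** Let $f=\sum_gt_g(w_g)$, and regard each $t_g$ as a function of $\xi$. Put $\beta=r/(4\sqrt n)$ and $\alpha=\beta/(8\sqrt n)$. Draw $\xi\sim\sigma$ and independent uniform unit vectors $z',z''\perp\xi$. Set

$$\xi'=\xi\cos\alpha+z'\sin\alpha,\qquad\xi''=\xi\cos\beta+z''\sin\beta.$$

Fix $g$, a regular $\xi$, and $\xi'$. Assign a target sign $\varepsilon_u$ to each row. For the rows of $A_g$ it is the sign at $\xi'$, and for all other rows it is the sign at $\xi$. Since $|u^\top(\xi'-\xi)|\le\beta/4$, we have $\varepsilon_u(b+u^\top\xi)\ge-\beta/4$.

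With probability at least a universal $c_0>0$, all near rows satisfy $\varepsilon_uu^\top z''\ge1$. This follows from the singular value condition, because the joint density of $2000$ or fewer coordinates of $\sqrt n\,z''$ is bounded below on bounded sets. On this event, each near row satisfies

$$\varepsilon_u(b+u^\top\xi'')\ge-\beta/4+\sin\beta-\sqrt n\beta^2>0.$$

The other rows have the same sign at all three points. Thus $\xi''$ has every target sign, and

$$f(\xi'')-f(\xi)=t_g(\xi')-t_g(\xi).$$

Both $\xi$ and $\xi''$ have law $\sigma$, so

$$\mathbb E\big[(t_g(\xi')-t_g(\xi))^21_{\xi\text{ regular}}\big]\le4c_0^{-1}\mathbb E_\sigma f^2.$$

The pair $(\xi,\xi')$ is exchangeable, so the same bound holds with $\xi'$ regular. Adding the case where both are irregular gives

$$\mathbb E(t_g(\xi')-t_g(\xi))^2\le8c_0^{-1}\mathbb E_\sigma f^2+4\mathbb E_\sigma[t_g^21_{\mathcal E_0}].\tag{8}$$

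By Laplace's formula for Gegenbauer polynomials, the step $\xi\mapsto\xi'$ acts on harmonics of degree $j$ with eigenvalue $\mathbb E(\cos\alpha+\mathrm iZ\sin\alpha)^j$. Here $Z$ is a coordinate of a uniform point of $\mathbb S^{d-2}$. The eigenvalue equals $\cos\alpha$ for $j=1$, and is at most $\cos^2\alpha+\sin^2\alpha/(d-1)$ for $j\ge2$.

The spectral gap is therefore at least $\alpha^2/4$. The left side of (8) is at least $\frac{\alpha^2}2\operatorname{Var}_\sigma t_g\ge\frac{\alpha^2}4\|t_g\|^2$, with the norm taken in $L^2(\mu_g)$.

On the right side, goodness and (7) give

$$\mathbb E_\sigma[t_g^21_{\mathcal E_0}]\le2M^{-2}\|t_g\|^2,\qquad\mathbb E_\sigma f^2\le\mathbb E_\mu f^2+6GM^{-2}\sum_s\|t_s\|^2.$$

Sum (8) over $g$ and absorb the terms containing $M^{-2}$. We obtain $\mathbb E_\mu f^2\ge c\alpha^2G^{-1}\sum_g\|t_g\|^2$. Since $\alpha=M^{-1/100}/(32n)$, this proves (H2). ∎

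### B.3 Proof of Theorem 1

Fix operators as in Lemma 9. With probability at least $1-4/M$, all the $\xi_j$ lie in $\Omega$. Condition on this event and on the test word $y$. Proposition 8 then applies with $\theta\le M^{-1/3}$.

For a unit vector $u$, the density bound gives

$$\lambda u^\top\mathbb E_\nu\xi\le\log\mathbb E_\nu e^{\lambda u^\top\xi}\le H+1+\lambda^2/(2d).$$

Optimizing over $u$ and $\lambda$ yields $\|\mathbb E_\nu\xi\|^2\le2(H+1)/d\le1/4$. The centred signal $\tilde x=x_1-\mathbb E_\nu x_1$ thus satisfies $\mathbb E\|\tilde x\|^2\ge3\tau^2/4$.

For each coordinate $l$, apply Proposition 8 to $\varphi=\tilde x_l/(2\tau)$ and $F=(f-\mathbb E_\nu x_1)_l$. This gives

$$\mathbb E(F-\tilde x_l)^2\ge\mathbb E\tilde x_l^2+\|F\|_2^2-4\tau\sqrt{2\theta}\,\|F\|_2\ge\mathbb E\tilde x_l^2-8\theta\tau^2.$$

Sum over $l$ and average over $y$. The loss is nonnegative outside the conditioning event, so

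$$\mathbb E\|f-x_1\|^2\ge(1-4/M)(3/4-8n\theta)\tau^2\ge\tau^2/2.\qquad∎$$

## C Learning Algorithm Proofs

*Proof of Theorem 3.* If $3\ell_0>m$, then $\delta\ge2$ and there is nothing to prove. Otherwise choose a small universal $\varepsilon$, and then $C_0$ large in terms of $\varepsilon$. By Lemma 6, it suffices to prove estimates for all patterns.

**Refinement.** Fix $x\in Q$, and consider the seed formed by its own words. We show by induction that $\|v-x\|\le r_t$ at the start of round $t$. This holds for $t=0$.

Write $r=r_t$ and $\ell=2^t\ell_0$, so that $\ell r=2\ell_0$. The anchor depends only on earlier blocks, so Lemma 7 applies to block $t$ of each operator. We have

$$z=x-v+e+\zeta,\qquad\|e\|\le\varepsilon r,$$

where $\zeta$ is conditionally Gaussian with covariance at most $6r/(D\ell)$ times the identity. Except with probability $e^{-30L}$, Gaussian tail bounds give

$$\|P_{E_q}\zeta\|\le C\sqrt{rL/\ell}\le\varepsilon r\quad\text{for all }q\in Q,\qquad\|z\|\le3r+C\sqrt{rn/(D\ell)}.$$

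For $g>D$, the block is independent of $z$. Except with probability $e^{-30L}$, all of its patterns therefore satisfy

$$|\langle z,\zeta_\omega\rangle|\le C\|z\|\sqrt{RL/\ell}\le CR^2\left(\sqrt{\frac L{\ell r}}+\frac{\sqrt{nL/D}}{\ell r}\right)\le\varepsilon R^2.$$

Since $q-v+e_\omega\in E_q$, we also have

$$\langle z,q-v+e_\omega\rangle=\langle x-v,q-v\rangle+O(\varepsilon R^2).$$

Both angles in (4) are $O(R)$, so $\cos\vartheta_g(y^\omega)=\langle q,v\rangle+O(\varepsilon R^2)$. The score of a pattern based at $q$ is thus

$$1+\tfrac12\|x-v\|^2-\tfrac12\|x-q\|^2+O(\varepsilon R^2).$$

The word of $x$ is among the competitors, and $R\le r+\|x-q\|$. The base $q_g$ of the winner therefore satisfies

$$\|x-q_g\|^2\le C\varepsilon(r+\|x-q_g\|)^2.$$

For small $\varepsilon$ this gives $\|x-q_g\|\le r/16$. For $g\le D$ we have $q_g=x$.

Before normalization, the updated vector is $\frac1G\sum_g(q_g+e_{\omega_g}+\zeta_{\omega_g})$. Consider any fixed tuple of patterns based within $r/16$ of $x$. The average of its $\zeta_{\omega_g}$ is conditionally Gaussian with covariance at most $Cr/(G\ell)$ times the identity. There are at most $e^{14GL}$ tuples. Except with probability $e^{-30L}$, all these averages therefore have norm at most

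$$C\sqrt{r(n/G+L)/\ell}\le r/16.$$

The updated vector is thus within $r/4$ of $x$, and its normalization is within $r/2$. This completes the induction. A union bound covers all $x\in Q$, operators and rounds.

**Validation.** Now let $r=r_T$, so that $\rho\le r\le12\ell_0/m$. The candidates are independent of block $T$. By (4), the candidate produced by each $x\in Q$ is kept, since $\pi/2+\varepsilon\le2$.

A candidate at distance greater than $4r$ from $Q$ can be kept only if the event of Lemma 7 fails for all $D$ independent validation blocks. This has probability at most $e^{-30LD}$. There are at most $e^{14LD}$ candidates, so no such candidate is kept, except with probability $e^{-16LD}$.

**Thinning.** Every point of $\mathcal Z$ is within $4r$ of $Q$, and every point of $Q$ is within $9r$ of $\mathcal Z$. The Hausdorff distance between $\mathcal Z$ and $\mathcal X$ is thus at most $10r$. Two points of $\mathcal Z$ cannot be within $4r$ of the same point of $Q$, so $|\mathcal Z|\le e^{4L}$.

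**Reconstruction.** The set $\mathcal Z$ is independent of the last blocks. Apply Lemma 7 to each of those blocks and each anchor in $\mathcal Z$.

Let $x\in\mathcal X$ have a pattern based at $q$, with $\|x-q\|\le\rho$. Some anchor lies within $9r$ of $q$, and so has $\vartheta\le18r$. The selected anchor then also has $\vartheta\le18r$. By (4) it lies within $20r$ of $q$, and hence within $21r\le\delta$ of $x$.

The failure probabilities above sum to less than $e^{-L}$. ∎

*Proof of Proposition 4.* We use Theorem 1 of Tachella and Jacques (2023). For $\delta_0\le1/2$, it states that with

$$\ell\ge\frac4{\delta_0}\Big(2k\log\frac{30\sqrt n}{\delta_0}+\log\frac1p\Big)$$

Gaussian rows, any two points of $\mathcal X$ with the same code are within $\delta_0$, except with probability $p$. Thus, except with probability $e^{-2L}$, signals with the same word on the shared rows are within $CL/m$ of each other.

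Run the algorithm on the unshared rows with $\ell_0=\lceil C_0(L+n/G)\rceil$, and take the shared words as seeds. In round $t$, consider the words of $\mathcal Y_g$ that extend the seed, and let $y_{g,t}$ be the lexicographically first of their restrictions to block $t$.

The anchor still depends only on the shared rows and the earlier blocks. For the seed of $x\in Q$, every selected pattern is based within $CL/m+\rho\le r_t/16$ of $x$. The analysis of the update therefore applies unchanged. The remaining steps apply with $D=1$. ∎
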